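\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}

\title{Exact Turnpikes and Compactly Supported Perturbations in Some Nonsmooth Mean Field Game Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study uniformly parabolic Mean Field Game systems with bounded controls and local couplings, in which the optimal drift and the coupling may be multivalued. On the torus, suppose that two convex functions $g$ and $h$ bound from below the monotonicity of the coupling and the convexity of the Hamiltonian along a reference equilibrium. If $\int_0^1g^{-1}(s)h^{-1}(s)s^{-2}ds<\infty$, then every equilibrium density \emph{equals} the reference one outside two time layers. The length of the first is bounded independently of the horizon and of the initial and terminal data; the second grows at most logarithmically with the terminal data. For doubling $g$ and $h$ the integral condition cannot be weakened. In $\R^d$, $d\ge2$, we consider a constant viscosity, a Hamiltonian with an isotropic corner at the origin and an increasing bi-Lipschitz coupling. A compactly supported perturbation of a uniform population then leaves the density and the value function of the finite energy solution unchanged outside a ball. This fails for $d=1$.
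\end{abstract}

\section{Introduction}

Mean Field Games (MFG), due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe equilibria among a continuum of agents. An agent who anticipates the population density $\rho$ chooses a control $u$, with values in a compact set $U_0$, to minimize
$$\mathbb{E}\Big[\int_0^T\big[L(t,X(t),u(t))+F(t,X(t),\rho(t,X(t)))\big]dt+F^0(X(T),\rho(T,X(T)))\Big],$$
where $dX=f(t,X,u)\,dt+\sigma(t,X)\,dW$. Put $a=\frac12\sigma\sigma^T$ and
$$H(t,x,q)=\max_{u\in U_0}\{f(t,x,u)\cdot q-L(t,x,u)\}.$$
At an equilibrium, the density $\rho$, the drift $b$ and the value function $-p$ satisfy
\begin{equation}\label{mfg}
\left\{\begin{array}{ll}
\partial_t\rho+\nabla\cdot(b\rho)-\partial_{ij}(a_{ij}\rho)=0,\quad & b\in H_q(t,x,\nabla p),\vspace{2mm}\\
\partial_tp+a_{ij}\partial_{ij}p+H(t,x,\nabla p)=\eta,\quad & \eta\in F(t,x,\rho),
\end{array}\right.
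\end{equation}
together with $\rho(0)=\rho_0$ and $-p(T)\in F^0(\cdot,\rho(T))$.

Ani\c{t}a \cite{A} constructed weak solutions of such a system on $\R^d$ from an optimal control problem for the Fokker-Planck equation. In her setting $F$ is the subdifferential of a convex function $G$, and neither $G$ nor $H$ has to be differentiable. The simplest bounded control problem already requires this generality: if motion is free of charge up to a speed $\kappa$, then $H(q)=\kappa|q|$. Nondifferentiable Hamiltonians also appear in \cite{BF}, \cite{DMS}, \cite{OS}.

We ask how the lack of smoothness changes the equilibria. Experience with smooth parabolic systems suggests that a stationary state is only approached asymptotically, and that a local change in the data is felt everywhere. We show that both expectations can fail, although the noise is nondegenerate.

\medskip\noindent
{\bf Exact turnpike.} On the torus, let $(\bar\rho,\bar p)$ be a reference solution, stationary or not. Suppose that convex functions $g$ and $h$ bound from below the monotonicity of $F$ at $\bar\rho$ and the convexity of $H$ at $\nabla\bar p$, as in (H4) below. If
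\begin{equation}\label{osgood}
\int_0^1\frac{g^{-1}(s)\,h^{-1}(s)}{s^2}\,ds<\infty,
\end{equation}
then every solution satisfies $\rho(t)=\bar\rho(t)$ from a universal time on, except in a terminal layer whose length is at most logarithmic in the terminal data (Theorem \ref{main}). When $g(s)=s^\alpha$ and $h(s)=s^\beta$ near $0$, the condition reads $1/\alpha+1/\beta>1$. It thus covers a corner of $H$ ($\beta=1$) and a jump of $F$ ($\alpha=1$), while the smooth case $\alpha=\beta=2$ is borderline. If $g$ and $h$ are doubling and (\ref{osgood}) fails, the conclusion fails for some autonomous convex potential game with these $g$ and $h$ (Theorem \ref{converse}).

\medskip\noindent
{\bf Two thresholds.} For $H=\kappa|q|$ and a smooth coupling with $F_r>0$ that admits a positive ideal free distribution, we identify a critical speed. Above it this distribution is reached in finite time, and below it it cannot be maintained (Theorem \ref{ifd}). For $F=\rho^\theta$ and the power Hamiltonian of exponent $\beta>1$ with a speed limit, the turnpike is exact if and only if $\beta<2$. Without the speed limit we prove the same for solutions with bounded $\rho$ and $\nabla p$, under a Sobolev restriction on the exponents (Theorem \ref{power}).

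\medskip\noindent
{\bf Compact support.} In $\R^d$, $d\ge2$, take a constant viscosity, a Hamiltonian with $\kappa|q|\le H(q)\le\kappa|q|+C|q|^2$, an increasing bi-Lipschitz coupling and zero terminal cost. Perturb the uniform state $\rho\equiv1$ inside a ball, through the initial density or the running cost. For the unique finite energy solution, $\rho-1$ and $p$ vanish outside a larger ball. If only the initial density is perturbed, and it is bounded away from $0$, they vanish outside a compact subset of space-time that does not depend on the horizon (Theorem \ref{space}). The drift need not be localized. For $d=1$ the spatial statement is false (Proposition \ref{oneD}).

\medskip
The turnpike property for MFG goes back to Cardaliaguet, Lasry, Lions and Porretta \cite{CLLP}; see also \cite{CP}, the recent local result \cite{GKM}, and Cirant and Porretta \cite{CiP}, which is closest to our setting because it includes Lipschitz Hamiltonians. These works concern smooth Hamiltonians and give exponential estimates. Exponential convergence for a minimal-time game with a nonsmooth Hamiltonian is proved in \cite{DMS}. We know of no earlier result of finite-time arrival or compact support for a uniformly parabolic MFG system. Exact turnpikes are known in optimal control, as most rapid approach paths \cite{SS} and for nonsmooth tracking terms \cite{GSZ}. Extinction and localization are known for the total variation flow \cite{ACDM}. For quadratic $g$, (\ref{osgood}) becomes $\int_0h(s)^{-1/2}ds<\infty$, which has the form of the compact support condition for semilinear equations in \cite{BBC}.

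Comparison principles, the usual tool for such scalar equations, are not available for (\ref{mfg}). As in \cite{CLLP}, we start from the Lasry-Lions identity. On the torus we bound the Lasry-Lions pairing by a superlinear function of its own dissipation. In $\R^d$ we localize the identity, in the spirit of the energy methods of \cite{ADS}. The flux across a sphere then uses up the whole Hamiltonian dissipation, except for a term produced by the mean curvature of the sphere. That term yields the compact support.

Section 2 collects basic facts on weak solutions. Section 3 contains the exact turnpike theorem and its converse, and Section 4 the two thresholds. The whole space is treated in Section 5, and Section 6 contains some comments.

\medskip\noindent
{\bf Conventions and notations.} Repeated indices are summed, and $c,C$ are positive constants which may change from line to line.
\begin{itemize}
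\item $\T^d=\R^d/\mathbb{Z}^d$, and $B_R$ is the ball of radius $R$ centered at $0$.
\item $\int$ and $\iint$ are integrals in space and in space-time, over $(0,T)$.
\item $\W=L^2(0,T;H^1)\cap W^{1,2}([0,T];H^{-1})\subset C([0,T];L^2)$. On a ball, $H^1$ is replaced by $H^1_0$.
\item $H_q$ and $G_r$ are subdifferentials.
\item $\|v\|_*=\inf_{k\in\R}\|v-k\|_{L^1}$ and $\osc v=\operatorname{ess\,sup}v-\operatorname{ess\,inf}v$.
\item For $\alpha\ge1$, $P_\alpha(s)=s^\alpha$ if $0\le s\le1$ and $P_\alpha(s)=1+\alpha(s-1)$ if $s\ge1$.
\end{itemize}

\section{Weak solutions of the MFG system}

Until Section 5 the state space is $\T^d$. We fix $\Lambda\ge1$ and make the following hypotheses.
\begin{itemize}
\item[\bf (H1)] The matrix $a(t,x)$ is symmetric, measurable in $t$, $\Lambda$-Lipschitz in $x$, and its eigenvalues lie in $[\Lambda^{-1},\Lambda]$.
\item[\bf (H2)] $H(t,x,q)$ is measurable in $(t,x)$, convex and $\Lambda$-Lipschitz in $q$, and $|H(t,x,0)|\le\Lambda$.
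\item[\bf (H3)] For $r\ge0$, $F(t,x,r)=[F^-(t,x,r),F^+(t,x,r)]$, where $F^-\le F^+$ are Borel functions, respectively lower and upper semicontinuous in $r$. Moreover $|F^\pm(t,x,r)|\le\omega(r)$ for a finite nondecreasing function $\omega$.
\end{itemize}
Subject to the bound, (H3) allows both continuous functions and subdifferentials of convex functions.

\begin{definition}
A \emph{weak solution} of (\ref{mfg}) on $[0,T]$ is a pair $\rho,p\in\W$, with each $\rho(t)$ a probability density, for which the equations hold in $L^2(0,T;H^{-1})$ with measurable selections $b\in H_q(t,x,\nabla p)$ and $\eta\in F(t,x,\rho)$, $\eta\in L^2$.
\end{definition}

No terminal condition is part of this definition. Our results on weak solutions therefore apply to any terminal coupling, monotone or not. The next proposition is a standard fixed point argument; compare \cite{OS}.

\begin{proposition}\label{exist}
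For every bounded probability density $\rho_0$ and every $p_T\in L^2$ there is a weak solution with $\rho(0)=\rho_0$ and $p(T)=p_T$. On a ball, for every bounded $\rho_0\ge0$ and $p_T\in L^2$, there is likewise a solution with $\rho\ge0$ and $\rho-1,\,p\in\W$.
\end{proposition}

\begin{proof}
For $|b|\le\Lambda$, the first equation has a unique solution $\rho^b$, and $0\le\rho^b\le M_T$ with $M_T$ independent of $b$ \cite[Chapter III]{LSU}. By the Aubin-Lions lemma, $b\mapsto\rho^b$ is continuous from weak $L^2$ to strong $L^2$.

Since $H$ is Lipschitz, the second equation has a unique solution $p^\eta\in\W$ for each $\eta\in L^2$. The energy estimate gives
$$\|p^\eta-p^{\eta'}\|^2_{L^2(0,T;H^1)}\le C\|\eta-\eta'\|_{L^2}\|p^\eta-p^{\eta'}\|_{L^2}.$$
With the Aubin-Lions lemma, this shows that $\eta_k\rightharpoonup\eta$ implies $\nabla p^{\eta_k}\to\nabla p^\eta$ in $L^2$.

The set $\{(b,\eta):|b|\le\Lambda,\ |\eta|\le\omega(M_T)\}$ is convex, compact and metrizable in weak $L^2$. Associate with $(b,\eta)$ all the selections $b'\in H_q(t,x,\nabla p^\eta)$, $\eta'\in F(t,x,\rho^b)$. This map has nonempty convex values. Its graph is closed: one passes to the limit in the subgradient inequality for $b'$, and uses Fatou's lemma in $F^-\le\eta'\le F^+$. The Kakutani-Fan-Glicksberg theorem gives a fixed point.
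\end{proof}

Let $(\rho,p)$ and $(\bar\rho,\bar p)$ be weak solutions, with selections $(b,\eta)$ and $(\bar b,\bar\eta)$. We write
$$n=\rho-\bar\rho,\qquad w=p-\bar p,\qquad I(t)=\int n(t)w(t).$$
Since $n,w\in\W$, the function $I$ is absolutely continuous. The second order terms cancel in $I'$, and one obtains the Lasry-Lions identity \cite{LL}
\begin{equation}\label{LLid}
\begin{split}
I'={}&\int n(\eta-\bar\eta)+\int\bar\rho\,\big[H(\nabla p)-H(\nabla\bar p)-\bar b\cdot\nabla w\big]\\
&+\int\rho\,\big[H(\nabla\bar p)-H(\nabla p)+b\cdot\nabla w\big].
\end{split}
\end{equation}
Both brackets are nonnegative by convexity.

\begin{lemma}\label{bounds}
There are $M,\mu,C_1>0$, depending only on $d,\Lambda,\omega$, such that $\rho(t),\bar\rho(t)\le M$ for $1\le t\le T$, and
$$|I(t)|\le C_1\big(1+e^{-\mu(T-t)}\|w(T)\|_*\big),\qquad 1\le t\le T-1.$$
\end{lemma}

\begin{proof}
For a measurable drift $\tilde b$ with $|\tilde b|\le\Lambda$, the Fokker-Planck operator is in divergence form with bounded coefficients, by (H1). By Aronson's theorem \cite{Ar}, its fundamental solution has upper and lower Gaussian bounds for $0<t-s\le1$, with constants depending only on $d,\Lambda$, and it represents the weak solutions of the equation and of its adjoint. Summing over periods gives a kernel $\Gamma\ge0$ on $\T^d$ with
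$$\int\Gamma(t,x;s,y)\,dx=1,\qquad c_0\le\Gamma(s+1,x;s,y)\le M,$$
where $c_0\in(0,1)$. The choices $\tilde b=b$ and $\tilde b=\bar b$ prove the first assertion. In particular $|\eta-\bar\eta|\le2\omega(M)$ for $t\ge1$.

Now choose $|\tilde b|\le\Lambda$ so that $H(\nabla p)-H(\nabla\bar p)=\tilde b\cdot\nabla w$. Then $w$ solves the adjoint equation with right side $\eta-\bar\eta$. Hence, for $1\le s<t\le T$,
$$\Big|w(s,y)-\int\Gamma(t,x;s,y)w(t,x)\,dx\Big|\le2\omega(M)(t-s).$$
This gives $\osc w(T-1)\le2M\|w(T)\|_*+C$. For $t\le T-1$ it also gives $\osc w(s)\le\osc w(t)+C$ if $t-s\le1$, and $\osc w(s)\le(1-c_0)\osc w(t)+C$ if $t-s=1$. We iterate, and note that $|I|\le\osc w$ because $\int n=0$ and $\|n\|_{L^1}\le2$.
\end{proof}

\section{The exact turnpike property}

Let $\mathcal Y$ be the class of convex Lipschitz functions from $[0,\infty)$ to $[0,\infty)$ which vanish exactly at $0$. They are increasing bijections with concave inverses. We assume that $(\bar\rho,\bar p)$ is a weak solution with the following property.
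\begin{itemize}
\item[\bf (H4)] There are $g,h\in\mathcal Y$ such that for a.e. $(t,x)$, and for all $r\ge0$, $y\in F(t,x,r)$, $q\in\R^d$,
$$(y-\bar\eta)(r-\bar\rho)\ge g(|r-\bar\rho|),$$
$$\bar\rho\,\big[H(t,x,\nabla\bar p+q)-H(t,x,\nabla\bar p)-\bar b\cdot q\big]\ge h(|q|).$$
\end{itemize}
The coupling is required to be monotone only with respect to the single point $\bar\rho(t,x)$.

\begin{theorem}\label{main}
Assume {\rm (H1)--(H4)} and {\rm (\ref{osgood})}. There is $\tau<\infty$, depending only on $d,\Lambda,\omega,g,h$, such that every weak solution $(\rho,p)$ on $[0,T]$ satisfies
$$\rho(t)=\bar\rho(t)\quad\text{and}\quad\nabla p(t)=\nabla\bar p(t)$$
whenever
\begin{equation}\label{window}
\tau\le t\le T-\tau-\tau\log\big(1+\|p(T)-\bar p(T)\|_*\big).
\end{equation}
\end{theorem}

The proof uses two lemmas. The first relies on Maz'ya's truncation method \cite{M}.

\begin{lemma}\label{product}
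Let $g,h\in\mathcal Y$ and $M>0$. For a suitable $C_d$, depending only on $d$, put
$$\Phi(s)=\min\{g^{-1}(s),M\}\,h^{-1}(s),\qquad \Psi(s)=C_d\sum_{k\ge1}2^{-k(1+1/d)}\Phi(2^ks).$$
If $|n|\le M$, $\int n=0$ and $w\in H^1$, then
$$\Big|\int nw\Big|\le\Psi(D),\qquad\text{where } D=\int g(|n|)+\int h(|\nabla w|).$$
The function $\Psi$ is an increasing homeomorphism of $[0,\infty)$, and {\rm (\ref{osgood})} implies $\int_0^1\Psi(s)s^{-2}ds<\infty$.
\end{lemma}

\begin{proof}
We may assume that $0$ is a median of $w$. By symmetry it suffices to estimate $\int|n|w^+$. For $k\ge1$ put
$$y_k=\inf\{y\ge0:|\{w>y\}|\le2^{-k}\},\qquad w_k=\min\{(w-y_k)^+,\,y_{k+1}-y_k\}.$$
Then $y_1=0$ and $w^+=\sum_kw_k$ a.e. Choose a set $S_k\supset\{w>y_k\}$ of measure $2^{-k}$. By Jensen's inequality,
$$\int_{S_k}|n|\le2^{-k}\min\{g^{-1}(2^kD),M\},\qquad\int_{S_k}|\nabla w|\le2^{-k}h^{-1}(2^kD).$$
The function $w_k$ vanishes on at least half of $\T^d$, so $\|w_k\|_{L^{d/(d-1)}}\le C\|\nabla w_k\|_{L^1}$ (with $L^\infty$ if $d=1$). If $y_{k+1}>y_k$, then $w_k=y_{k+1}-y_k$ on a set of measure at least $2^{-k-1}$. Therefore
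$$y_{k+1}-y_k\le C2^{k(1-1/d)}\int_{S_k}|\nabla w|,$$
and
$$\int|n|w_k\le(y_{k+1}-y_k)\int_{S_k}|n|\le C2^{-k(1+1/d)}\Phi(2^kD).$$
Summation over $k$ proves the inequality.

Since $\Phi(s)\le Cs$ for $s\ge1$, the series defining $\Psi$ converges locally uniformly, and $\Psi$ is an increasing homeomorphism. Finally,
$$\int_0^1\frac{\Psi(s)}{s^2}\,ds=C_d\sum_{k\ge1}2^{-k/d}\int_0^{2^k}\frac{\Phi(s)}{s^2}\,ds\le C_d\sum_{k\ge1}2^{-k/d}\Big(\int_0^1\frac{\Phi(s)}{s^2}\,ds+Ck\Big),$$
which is finite under (\ref{osgood}).
\end{proof}

\begin{lemma}\label{ode}
Let $\Psi$ be an increasing homeomorphism of $[0,\infty)$ with $\int_0^1\Psi(s)s^{-2}ds<\infty$. Let $I$ be absolutely continuous on $[t_1,t_2]$, and suppose that a.e.
$$I'\ge D\ge0,\qquad|I|\le\Psi(D),\qquad|I|\le I_0.$$
Put $\tau_0=\int_0^\infty\min\{\Psi(s),I_0\}s^{-2}ds<\infty$. Then $I(t)\ge0$ for $t\ge t_1+\tau_0$, and $I(t)\le0$ for $t\le t_2-\tau_0$. In particular $D=0$ a.e. on $(t_1+\tau_0,t_2-\tau_0)$.
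\end{lemma}

\begin{proof}
By Fubini's theorem, $\tau_0=\int_0^{I_0}dy/\Psi^{-1}(y)$. If $I(t)<0$, then $I<0$ on $[t_1,t]$, and
$$t-t_1\le\int_{t_1}^t\frac{I'}{\Psi^{-1}(-I)}\,ds=\int_{-I(t)}^{-I(t_1)}\frac{dy}{\Psi^{-1}(y)}<\tau_0.$$
The case $I(t)>0$ is symmetric. On an interval where $I=0$ we have $D\le I'=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $D(t)=\int g(|n|)+\int h(|\nabla w|)$. By (\ref{LLid}) and (H4), $I'\ge D$. Let
$$t_1=1,\qquad t_2=T-1-\mu^{-1}\log(1+\|w(T)\|_*).$$
On $[t_1,t_2]$, Lemma \ref{bounds} gives $|n|\le M$ and $|I|\le2C_1$, and Lemma \ref{product} gives $|I|\le\Psi(D)$. By Lemma \ref{ode}, $D=0$ a.e. on $(t_1+\tau_0,t_2-\tau_0)$. Since $n$ and $w$ are continuous in $L^2$, $n(t)=0$ and $w(t)$ is constant in $x$ for every $t$ in that interval. For $\tau=\max\{\tau_0+2,\mu^{-1}\}$, the interval contains all $t$ satisfying (\ref{window}).
\end{proof}

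One consequence is that the distant future has no effect at all on the equilibrium density.

\begin{corollary}
Let the hypotheses of Theorem \ref{main} hold with a reference solution defined for all $t\ge0$, and let $F(t,x,\cdot)$ be strictly monotone. Consider two weak solutions with the same initial density and with arbitrary horizons and terminal values. If $t_*$ satisfies {\rm (\ref{window})} for both, their densities coincide on $[0,t_*]$.
\end{corollary}

\begin{proof}
Apply (\ref{LLid}) to these two solutions. Their densities agree at $0$ and at $t_*$, so $I(0)=I(t_*)=0$. All three terms of (\ref{LLid}) are nonnegative, so the first vanishes a.e. on $(0,t_*)$. Strict monotonicity gives the conclusion.
\end{proof}

We now show that (\ref{osgood}) cannot be weakened.

\begin{theorem}\label{converse}
Let $g,h\in\mathcal Y$ satisfy $g(2s)\le Cg(s)$ and $h(2s)\le Ch(s)$, and suppose that {\rm (\ref{osgood})} fails. Take $a_{ij}=\delta_{ij}$. There are $H(x,q)$ and $F(x,r)=G_r(x,r)$, with $G$ convex in $r$, such that:
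\begin{itemize}
\item[\rm (i)] {\rm (H1)--(H4)} hold for some $\Lambda$, with these $g,h$ and $(\bar\rho,\bar p,\bar b,\bar\eta)=(1,0,0,0)$;
\item[\rm (ii)] {\rm (\ref{mfg})} has a solution on $[0,\infty)$ with $|p|\le1$ and $\rho(t)\not\equiv1$ for every $t$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\hat g(s)=\int_0^sg(y)y^{-1}dy$, and define $\hat h$ in the same way. Then $\hat g\in\mathcal Y$ and $g(s/2)\le\hat g(s)\le g(s)$. Hence there is $C_0$ with $\hat g\le g\le C_0\hat g$ and $\hat h\le h\le C_0\hat h$.

Let $\delta=1/16$. Solve
$$\delta A'=-C_0\hat h'(B),\qquad\delta B'=-C_0\hat g'(A),$$
with $A(0),B(0)\in(0,1/2]$ and $\hat g(A(0))=\hat h(B(0))$. As long as $A,B>0$, the quantities $\hat g(A)$ and $\hat h(B)$ have the same derivative. Their common value $s$ satisfies
$$-s'=\frac{C_0}{\delta}\,\frac{g(A)h(B)}{AB}\le\frac{C_0^3}{\delta}\,\frac{s^2}{g^{-1}(s)h^{-1}(s)}.$$
Since (\ref{osgood}) fails, $s$ never reaches $0$. So $A,B>0$ for all times, and $A,B,A',B'$ are bounded.

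All functions below depend on one space coordinate, denoted by $x$, and the drift points along that axis. Choose smooth, even, $1$-periodic $\phi,\psi$ with $|\phi|\le1$ and $|\psi'|\le1$, such that
\begin{itemize}
\item on $[0,\frac18]$: $\phi\ge0$, $\phi$ has integral $\delta$, and $\psi=-\delta$;
\item on $[\frac18,\frac38]$: $\phi=0$ and $\psi'\ge0$;
\item on $[\frac38,\frac12]$: $\phi\le0$, $\phi$ has integral $-\delta$, and $\psi=\delta$.
\end{itemize}
Define
$$H(x,q)=\begin{cases}C_0|\psi'|\,\hat h\big(|q|/|\psi'|\big),&\psi'(x)\ne0,\\ \Lambda|q|,&\psi'(x)=0,\end{cases}$$
$$G(x,r)=\begin{cases}C_0|\phi|\,\hat g\big(|r-1|/|\phi|\big),&\phi(x)\ne0,\\ \Lambda|r-1|,&\phi(x)=0.\end{cases}$$
For large $\Lambda$ both are convex and $\Lambda$-Lipschitz in their last variable. By convexity, $H\ge h(|q|)$ and $y(r-1)\ge G\ge g(|r-1|)$ for $y\in G_r$. This proves (i).

The two equations of (\ref{mfg}) are satisfied by
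$$\rho=1+A\phi,\qquad p=B\psi,\qquad b=\frac1\rho\Big(A\phi'-A'\int_0^x\phi\Big),\qquad\eta=B'\psi+B\psi''+H(x,\nabla p).$$
The functions $b$ and $\eta$ are bounded and do not depend on $\Lambda$, so we may take $\Lambda\ge|b|,|\eta|$. It remains to check the two inclusions.

Where $\psi'\ne0$ we have $b=-\delta A'\sign\psi'=C_0\hat h'(B)\sign\psi'\in H_q(x,\nabla p)$. Elsewhere $\nabla p=0$, and $H_q(x,0)$ is the ball of radius $\Lambda$. Where $\phi\ne0$ we have $\eta=-\delta B'\sign\phi=C_0\hat g'(A)\sign\phi\in G_r(x,\rho)$. Elsewhere $\rho=1$, and $G_r(x,1)=[-\Lambda,\Lambda]$.
\end{proof}

\section{Two models with a sharp threshold}

Consider first agents who move free of charge up to the speed $\kappa$, so that $H(q)=\kappa|q|$. Let $a=a(x)$ satisfy (H1). Let $F(x,r)$ be continuous on $\T^d\times[0,\infty)$, and of class $C^1$ with $F_r>0$ for $r>0$. Assume that there are a positive probability density $\bar\rho$ and a constant $\lambda$ with
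$$F(x,\bar\rho(x))=\lambda,\qquad x\in\T^d.$$
In population dynamics $\bar\rho$ is called the ideal free distribution \cite{FL}. In \cite{CCLM} it is obtained from ergodic MFG in the limit of vanishing control cost. By the implicit function theorem $\bar\rho\in C^1$, so the number
$$\kappa_*=\sup\Big\{-\int\bar\rho\,a_{ij}\partial_{ij}\varphi\ ;\ \varphi\in C^\infty(\T^d),\ \int\bar\rho\,|\nabla\varphi|\le1\Big\}$$
is finite.

\begin{theorem}\label{ifd}
In this model the following hold.
\begin{itemize}
\item[\rm (i)] If $\kappa>\kappa_*$, there is $\tau$ such that every weak solution, for every $T$, satisfies $\rho(t)=\bar\rho$ and $\nabla p(t)=0$ for $\tau\le t\le T-\tau-\tau\log(1+\|p(T)\|_*)$.
\item[\rm (ii)] If $\kappa<\kappa_*$, no weak solution has $\rho=\bar\rho$ on a time interval of positive length. Moreover $\int_0^T\|\rho-\bar\rho\|_{L^1}dt\ge cT-C$, with constants depending only on the model.
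\end{itemize}
\end{theorem}

\begin{proof}
(i) We use the duality behind the continuous max-flow min-cut theorem \cite{S}. By the Hahn-Banach theorem in $L^1(\bar\rho\,dx;\R^d)$, there is $\bar b$ with $|\bar b|\le\kappa_*$ and
$$\int\bar\rho\,(a_{ij}\partial_{ij}\varphi+\bar b\cdot\nabla\varphi)=0\qquad\text{for all }\varphi\in C^\infty(\T^d).$$
Thus $(\bar\rho,\bar p)=(\bar\rho,\lambda t)$ is a weak solution with drift $\bar b$. It satisfies (H4) with $g=cP_2$ and $h(s)=(\kappa-\kappa_*)(\min\bar\rho)s$. Theorem \ref{main} applies.

(ii) Choose $\varphi$ with $\int\bar\rho\,(a_{ij}\partial_{ij}\varphi+\kappa|\nabla\varphi|)<0$. Since $|b|\le\kappa$,
$$\frac{d}{dt}\int\rho\varphi\le\int\rho\,(a_{ij}\partial_{ij}\varphi+\kappa|\nabla\varphi|)\le-c+C\|\rho-\bar\rho\|_{L^1}.$$
Both assertions follow by integration.
\end{proof}

The second model has $a_{ij}=\nu\delta_{ij}$ and $F(r)=r^\theta$, with $\nu,\theta>0$. The drift is the control $u$, and its cost is $|u|^{\beta'}/\beta'$, where $\beta>1$ and $\beta'$ is the conjugate exponent. We distinguish two cases.
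\begin{itemize}
\item[(a)] The controls satisfy $|u|\le1$, so $H(q)=P_\beta(|q|)/\beta$.
\item[(b)] The controls are unconstrained, so $H(q)=|q|^\beta/\beta$. Here we consider only weak solutions with $\rho$ and $\nabla p$ bounded, and we do not assert their existence.
\end{itemize}

\begin{theorem}\label{power}
In either case, let $(\rho,p)$ be a weak solution with $K^{-1}\le\rho(0)\le K$ and $|p(T)|\le K$.
\begin{itemize}
\item[\rm (i)] Let $\beta<2$. In case {\rm (b)} assume also that $\frac1{\theta+1}+\frac1\beta\le1+\frac1d$. Then $\rho(t)\equiv1$ for $\tau\le t\le T-\tau$, where $\tau$ depends only on $d,\nu,\theta,\beta,K$.
\item[\rm (ii)] Let $\beta\ge2$. If $\rho\equiv1$ on a time interval of positive length, then $\rho(0)\equiv1$.
\end{itemize}
\end{theorem}

\begin{proof}
The reference solution is $(\bar\rho,\bar p)=(1,t)$. By (\ref{LLid}),
$$I=\int np,\qquad I'\ge D:=\int n(\rho^\theta-1)+\int H(\nabla p).$$

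(i) Case (a) is Theorem \ref{main} with $g=cP_2$ and $h=P_\beta/\beta$. In case (b), choose $\alpha\in(1,\theta+1]$ with $1<\frac1\alpha+\frac1\beta\le1+\frac1d$. We have $n(\rho^\theta-1)\ge cn^2$ where $|n|\le1$, and $n(\rho^\theta-1)\ge cn^{\theta+1}$ where $n>1$. Hence $\|n\|_{L^\alpha}\le C(D^{1/\alpha}+D^{1/2})$. The H\"older and Sobolev inequalities give
$$|I|\le C\|n\|_{L^\alpha}\|\nabla p\|_{L^\beta}\le C\big(D^{1/\alpha+1/\beta}+D^{1/2+1/\beta}\big).$$
Both exponents exceed $1$. By Lemma \ref{ode}, it remains to bound $I$ independently of $T$.

Clearly $|I(T)|\le2K$. Let $z=e^{\nu t\Delta}n(0)$. Then $\int z=0$, $K^{-1}-1\le z\le K$ and $\iint z^2\le C$. Testing the equation for $p$ with $z$ yields
$$-I(0)=-\int z(T)p(T)+\iint z\,\big(\rho^\theta-1-H(\nabla p)\big).$$
By separating the cases $|n|\ge2|z|$ and $|n|<2|z|$, one finds $z(\rho^\theta-1)\le\frac12n(\rho^\theta-1)+Cz^2$. With $c=\min\{\frac12,K^{-1}\}$ we obtain
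$$-I(0)\le C+(1-c)\int_0^TD\,dt\le C+(1-c)(2K-I(0)).$$
Thus $-I(0)\le C$. Since $I$ is nondecreasing, $|I|\le C$.

(ii) This is a backward uniqueness argument of the type of \cite{LP}; see \cite{BC} for its use in MFG. On the given interval $I=0$, hence $D=0$. So $U=(n,\nabla p)$ vanishes at some $t_*>0$. We have
$$\partial_tn-\nu\Delta n=-\nabla\cdot(\rho b),\qquad\partial_t\nabla p+\nu\Delta\nabla p=\nabla\big(\rho^\theta-1-H(\nabla p)\big).$$
In both cases $\rho$ is bounded and, as $\beta\ge2$, $|\rho b|+|\rho^\theta-1-H(\nabla p)|\le C|U|$. The Fourier coefficients $u_k$ of the components of $U$ therefore satisfy
$$u_k'+\mu_ku_k=|\mu_k|^{1/2}f_k,\qquad\mu_k\in\R,\qquad\sum_k|f_k|^2\le C_2\|U\|_{L^2}^2.$$
Put $m=8C_2+4$ and $\phi(t)=\ell e^{mt}$ with $\ell\ge1$. For $v\in H^1_0(0,t_*)$, set $y=e^\phi v$, expand the square and integrate by parts:
\begin{align*}
\int_0^{t_*}e^{2\phi}|v'+\mu_kv|^2dt&=\int_0^{t_*}\Big(|y'|^2+\big[(\mu_k-\phi')^2+m\phi'\big]|y|^2\Big)dt\\
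&\ge\frac m4(1+|\mu_k|)\int_0^{t_*}e^{2\phi}|v|^2dt.
\end{align*}
For the last step, use $\phi'\ge m$ and distinguish $|\mu_k|\le2\phi'$ from $|\mu_k|>2\phi'$.

Take $v=\zeta u_k$, where $\zeta$ is smooth, $\zeta(0)=0$ and $\zeta=1$ on $[\varepsilon,t_*]$. Dividing by $1+|\mu_k|$, summing over $k$ and absorbing the terms $f_k$, we get
$$\int_\varepsilon^{t_*}e^{2\phi}\|U\|_{L^2}^2dt\le2e^{2\phi(\varepsilon)}\int_0^\varepsilon|\zeta'|^2\|U\|_{L^2}^2dt.$$
Letting $\ell\to\infty$ gives $U=0$ on $(\varepsilon,t_*)$. Since $\varepsilon$ is arbitrary, $n(0)=0$.
\end{proof}

\section{Compactly supported perturbations in $\R^d$}

We now consider a population of unit density filling $\R^d$, disturbed inside a ball. With $\nu>0$, the system is
\begin{equation}\label{whole}
\left\{\begin{array}{l}
\partial_t\rho+\nabla\cdot(b\rho)-\nu\Delta\rho=0,\qquad b\in H_q(\nabla p),\vspace{2mm}\\
\partial_tp+\nu\Delta p+H(\nabla p)=F(\rho)+V(t,x),\vspace{2mm}\\
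\rho(0)=\rho_0,\qquad p(T)=0.
\end{array}\right.
\end{equation}
The hypotheses are the following.
\begin{itemize}
\item[\bf (H5)] $H$ is convex and $\Lambda$-Lipschitz, and $\kappa|q|\le H(q)\le\kappa|q|+\Lambda|q|^2$ for some $\kappa>0$.
\item[\bf (H6)] $F:[0,\infty)\to\R$ is Lipschitz, $F(1)=0$ and $\Lambda^{-1}\le F'\le\Lambda$ a.e.
\item[\bf (H7)] $\rho_0\ge0$ and $V$ are bounded and measurable. For some $R_0\ge1$, $\rho_0=1$ and $V=0$ outside $B_{R_0}$.
\end{itemize}
Write $n=\rho-1$. A \emph{finite energy solution} is a solution of (\ref{whole}) in the sense of distributions such that $\rho\ge0$, $n\in L^2((0,T)\times\R^d)$, $\varphi n\in\W$ for all $\varphi\in C_c^\infty(\R^d)$, $p\in\W$ and $\nabla p\in L^1((0,T)\times\R^d)$.

\begin{theorem}\label{space}
Let $d\ge2$ and assume {\rm (H5)--(H7)}.
\begin{itemize}
\item[\rm (i)] System {\rm (\ref{whole})} has exactly one finite energy solution $(\rho,p)$. There is $R<\infty$ such that $\rho=1$ and $p=0$ outside $[0,T]\times B_R$.
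\item[\rm (ii)] If $V=0$ and $\inf\rho_0>0$, there are $\tau,R<\infty$, independent of $T$, such that $\rho=1$ and $p=0$ outside $[0,\tau]\times B_R$.
\end{itemize}
\end{theorem}

\begin{proof}
For $N>R_0$, Proposition \ref{exist} gives a solution on $B_N$ with $n,p\in\W$. We extend $n$ and $p$ by zero. In Steps 1--3 the constants do not depend on $N$, and they depend on $T$ only through an upper bound for $T$.

\smallskip\noindent
\emph{Step 1. Basic estimates.} Let $\varphi(x)$ be bounded and Lipschitz. Test the equation for $p$ with $\varphi^2p$, and use $|H(\nabla p)|\le\Lambda|\nabla p|$, $|F(\rho)|\le\Lambda|n|$ and Gronwall's lemma:
\begin{equation}\label{cacc}
\sup_t\int\varphi^2p^2+\iint\varphi^2(p^2+|\nabla p|^2)\le C\iint\big[\varphi^2|p|(|n|+|V|)+|\nabla\varphi|^2p^2\big].
\end{equation}
By Young's inequality, $|p|(|n|+|V|)$ may be replaced here by $n^2+V^2$. Next, for smooth $\chi(x)$, the two equations give
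\begin{equation}\label{local}
\begin{split}
\frac{d}{dt}\int\chi np={}&\int\big[\rho\,b\cdot\nabla(\chi p)-\chi nH(\nabla p)\big]+\int\chi n\,(F(\rho)+V)\\
&+\nu\int n\,(2\nabla\chi\cdot\nabla p+p\Delta\chi).
\end{split}
\end{equation}
Take $\chi=1$, and use $b\cdot\nabla p\ge H(\nabla p)$ and (\ref{cacc}) with $\varphi=1$. This gives
$$\Lambda^{-1}\iint n^2\le-\int n(0)p(0)-\iint nV\le C+C\Big(\iint n^2\Big)^{1/2}.$$
Consequently
$$Y(R):=\iint_{|x|>R}(n^2+p^2+|\nabla p|^2)\le C.$$

\smallskip\noindent
\emph{Step 2. The curvature term.} Let $R\ge R_0$ and $0<\delta\le1$, and put
$$S(R,\delta)=\iint_{R<|x|<R+\delta}(p^2+|\nabla p|^2).$$
Let $\zeta$ be a smooth nondecreasing function of $|x|$, equal to $0$ for $|x|\le R$ and to $1$ for $|x|\ge R+\delta$, with $|D^j\zeta|\le C\delta^{-j}$ for $j=1,2$. Take $\chi=\zeta^4$, so that $|\nabla\chi|+|\Delta\chi|\le C\delta^{-2}\chi^{1/2}$.

Where $\chi>0$, put $\xi=-p\nabla\chi/\chi$. Since $b\in H_q(\nabla p)$,
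$$b\cdot\nabla(\chi p)=\chi\,b\cdot(\nabla p-\xi)\ge\chi\,\big(H(\nabla p)-H(\xi)\big).$$
Multiply by $\rho=1+n\ge0$ and use (H5):
\begin{align*}
\rho\,b\cdot\nabla(\chi p)-\chi nH(\nabla p)&\ge\chi H(\nabla p)-\chi(1+n)H(\xi)\\
&\ge\kappa\big(\chi|\nabla p|-|p||\nabla\chi|\big)-\Lambda p^2\frac{|\nabla\chi|^2}{\chi}-\Lambda|n||p||\nabla\chi|.
\end{align*}
The two leading terms carry the same coefficient $\kappa$. The divergence theorem for the field $\chi|p|\,x/|x|$ shows that
\begin{equation}\label{curv}
\int\big(\chi|\nabla p|-|p||\nabla\chi|\big)\ge(d-1)\int\frac{\chi|p|}{|x|}.
\end{equation}
Integrate (\ref{local}) over $(0,T)$. The left side contributes nothing, because $\chi n(0)=0$ and $p(T)=0$. Also $\chi V=0$ and $nF(\rho)\ge\Lambda^{-1}n^2$. By Young's inequality, and since $d\ge2$,
$$\iint\chi n^2+\iint\frac{\chi|p|}{|x|}\le C\delta^{-4}S(R,\delta).$$
Combining this with (\ref{cacc}) for $\varphi=\zeta^2$, we obtain
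\begin{equation}\label{key}
Y(R+\delta)+\iint_{|x|>R+\delta}\frac{|p|}{|x|}\le C\delta^{-4}S(R,\delta).
\end{equation}

\smallskip\noindent
\emph{Step 3. The support is bounded.} Since $S(R,1)\le Y(R)-Y(R+1)$, (\ref{key}) gives $Y(R+1)\le\frac{C}{C+1}Y(R)$. Hence
\begin{equation}\label{expo}
Y(R)\le Ce^{-cR}.
\end{equation}
Let $E=(0,T)\times\{R+\delta<|x|<R+4\delta\}$. By (\ref{key}),
$$\|p\|_{L^1(E)}\le CR\,\delta^{-4}Y(R).$$
By (\ref{cacc}) with $\varphi=\zeta^2$, and the embedding of $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$ in $L^{2+4/d}$,
$$\|p\|_{L^{2+4/d}(E)}\le C\delta^{-1}Y(R)^{1/2}.$$
Put $\varepsilon=1/(d+4)$. H\"older's inequality, with weight $2\varepsilon$ on the $L^1$ norm, yields
$$\|p\|_{L^2(E)}\le CR\,\delta^{-4}Y(R)^{1/2+\varepsilon}.$$
Now apply (\ref{cacc}) with a cutoff supported in $\{R+\delta\le|x|\le R+4\delta\}$ and equal to $1$ on $\{R+2\delta\le|x|\le R+3\delta\}$. It gives
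$$S(R+2\delta,\delta)\le C\delta^{-2}Y(R)^{1/2}\|p\|_{L^2(E)}.$$
A last application of (\ref{key}), at radius $R+2\delta$, leads to
$$Y(R+3\delta)\le CR\,\delta^{-10}\,Y(R)^{1+\varepsilon}.$$
Start from $r_0\ge R_0$, and put $r_{k+1}=r_k+3\cdot2^{-k}$ and $Y_k=Y(r_k)$. Then $Y_{k+1}\le C_3r_02^{10k}Y_k^{1+\varepsilon}$. By (\ref{expo}) we can fix $r_0$, independently of $N$, so that $C_3r_0Y_0^\varepsilon\le2^{-10/\varepsilon}$. Induction gives $Y_k\le2^{-10k/\varepsilon}Y_0$. Therefore $n=p=0$ for $|x|\ge R_1:=r_0+6$.

\smallskip\noindent
\emph{Step 4. Existence and uniqueness in $\R^d$.} On a ball, $\rho$ is unique by (\ref{LLid}) and (H6), and then $p$ is unique. For $N\ge R_1+1$, the solution on $B_N$ restricts to a solution on $B_{R_1+1}$. Hence $(\rho,p)$ does not depend on $N$. A subsequence of the drifts converges weak$^*$ in $L^\infty$ as $N\to\infty$. The limit satisfies the first equation, which is linear in $b$, and the closed convex constraint $b\in H_q(\nabla p)$. This gives a finite energy solution in $\R^d$ with the stated support.

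Let $(\rho_1,p_1)$ and $(\rho_2,p_2)$ be finite energy solutions, and put $m=\rho_1-\rho_2$, $w=p_1-p_2$. Let $\chi_N(x)=\chi_1(x/N)$, where $0\le\chi_1\in C_c^\infty$ equals $1$ on $B_1$. Computing $\frac d{dt}\int\chi_Nmw$ as in (\ref{local}), and discarding the two brackets of (\ref{LLid}), we find
$$\iint\chi_Nm^2\le C\iint\Big[(\rho_1+\rho_2)|w||\nabla\chi_N|+|m|\big(|\nabla w||\nabla\chi_N|+|w||\Delta\chi_N|\big)\Big].$$
Write $\rho_k=1+n_k$. As $n_k,w,\nabla w\in L^2$, every term other than $\iint|w||\nabla\chi_N|$ is $O(1/N)$. That term is at most $C\int_0^T\|w\|_{L^{d/(d-1)}(|x|>N)}dt$, which tends to $0$ because $\|w\|_{L^{d/(d-1)}}\le C\|\nabla w\|_{L^1}\in L^1(0,T)$. Thus $\rho_1=\rho_2$, and then $p_1=p_2$. This proves (i).

\smallskip\noindent
\emph{Step 5. Extinction.} Let $V=0$ and $\rho_0\ge\varepsilon_0$, with $0<\varepsilon_0\le1$. From now on the constants do not depend on $T$. By (\ref{local}), $I=\int np$ satisfies
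$$I'\ge D:=\Lambda^{-1}\int n^2+\int H(\nabla p),\qquad I(T)=0.$$
Let $J_0$ be a bounded field with $\nabla\cdot J_0=n(0)$, obtained by integrating $n(0)$ in the first variable. Fix $\ell>0$ with $\ell\|J_0\|_{L^\infty}\le\kappa\varepsilon_0/2$, and put
$$z=e^{-\ell t}e^{\nu t\Delta}n(0),\qquad J=e^{-\ell t}e^{\nu t\Delta}J_0.$$
Then $z=\nabla\cdot J$, $-z\le1-\varepsilon_0$ and $\iint z^2\le C$. Testing the equation for $p$ with $z$ gives
$$-I(0)=\iint\big[zF(\rho)-zH(\nabla p)+\ell J\cdot\nabla p\big]\le C+\Big(1-\frac{\varepsilon_0}2\Big)\int_0^TD\,dt.$$
Since $\int_0^TD\,dt\le-I(0)$, we conclude that $-C\le I\le0$ and $\iint n^2\le C$.

For a linear parabolic equation in divergence form with bounded coefficients, the supremum of a solution is controlled by that of its initial value and by its $L^2$ norms on cylinders of unit size \cite[Chapter III, \S8]{LSU}. Hence $|n|\le C$ when $T\ge1$. The H\"older and Sobolev inequalities now give
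$$|I|\le\|n\|_{L^d}\|p\|_{L^{d/(d-1)}}\le C\|n\|_{L^2}^{2/d}\|\nabla p\|_{L^1}\le CD^{1+1/d}.$$
By Lemma \ref{ode} and $I\le0$, there is $\tau\ge1$ such that $I=0$ on $[\tau,T]$ whenever $T>\tau$. Then $n=p=0$ on $[\tau,T]$, and the restriction to $[0,\tau]$ is the solution with horizon $\tau$. The radius $R_1$ of Step 3 is uniform over horizons $T\le\tau$. This proves (ii).
\end{proof}

\begin{remark}
The theorem does not require $\int(\rho_0-1)=0$. Outside $B_R$ the agents are indifferent between all speeds up to $\kappa$, and $b$ is divergence free. This incompressible flow carries the excess mass away without changing the density. In particular, $b$ is in general not compactly supported.
\end{remark}

For $d=1$ the right side of (\ref{curv}) vanishes, and the conclusion fails.

\begin{proposition}\label{oneD}
Let $d=1$, $\nu=T=1$, $H(q)=|q|$ and $F(r)=r-1$. There are data satisfying {\rm (H7)} and a finite energy solution with $\rho(t,x)>1$ for all $t>0$ and $|x|\ge3$.
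\end{proposition}

\begin{proof}
Choose a smooth even $\phi$, supported in $[-3,3]$ and nonincreasing on $[0,\infty)$, with $\int_0^\infty\phi=1$, $\phi\le\frac12$ and $|\phi'|\le\frac12$. Let $Z(t,x)$ be smooth and odd in $x$, with $Z(0,\cdot)=0$ and
$$Z(t,x)=-\operatorname{erfc}\Big(\frac{x-t}{2\sqrt t}\Big)\qquad\text{for }x\ge1.$$
For $x\ge1$ and $0<t\le1$ we have $Z_{xx}-Z_t=Z_x>0$ and $Z_{xx}\le0$. Put
$$\rho=1+(1-t)\phi+\varepsilon Z_x,\qquad j_0=\int_0^x\phi+(1-t)\phi',\qquad j=j_0+\varepsilon(Z_{xx}-Z_t).$$
Then $\rho_t-\rho_{xx}+j_x=0$. Since $|j_0|\le1$ everywhere and $|j_0|\le\frac12$ on $[-1,1]$, the drift $b=j/\rho$ satisfies $|b|\le1$ for small $\varepsilon>0$. Moreover $b=\sign x$ for $|x|\ge3$.

On $x>3$, let $p$ be the bounded solution of
$$p_t+p_{xx}+p_x=\rho-1,\qquad p_x(t,3)=0,\qquad p(1,\cdot)=0.$$
By the linear Schauder theory, $p$, $p_t$, $p_x$ and $p_{xx}$ are bounded, and they decay exponentially in $x$. Since $\rho_x\le0$ there, the maximum principle gives $p_x\ge0$. Extend $p$ evenly, with $p(t,x)=p(t,3)$ for $|x|\le3$. Put $V=p_t-(\rho-1)$ for $|x|<3$ and $V=0$ elsewhere. Then $b\in H_q(p_x)$ everywhere, and (\ref{whole}) holds with $\rho_0=1+\phi$.
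\end{proof}

\section{Final comments}

\begin{remark}
A jump in the coupling gives an exact turnpike even when $H$ is of class $C^{1,1}$. For instance, take $a_{ij}=\nu\delta_{ij}$, $H(q)=P_2(|q|)/2$ and $F=G_r$ with $G(r)=|r-1|$. Then (H4) holds at the uniform state with $g(s)=s$ and $h=P_2/2$, and (\ref{osgood}) is satisfied.
\end{remark}

\begin{remark}
The proof of Theorem \ref{main} also gives rates when (\ref{osgood}) fails. Let $g=cP_\alpha$, $h=cP_\beta$ and $\gamma=1/\alpha+1/\beta\le1$. Then $\Psi(s)\le C(s^\gamma+s)$, so $I'\ge c|I|^{1/\gamma}$ on $[t_1,t_2]$. The integral of $D$ over $[t_1+t,t_2-t]$ is therefore at most $Ce^{-ct}$ if $\gamma=1$, and at most $Ct^{-\gamma/(1-\gamma)}$ if $\gamma<1$.
\end{remark}

\begin{remark}
Several questions remain open. Theorem \ref{converse} shows that (\ref{osgood}) is necessary for the class of all games with given doubling $g,h$, not for each individual game. We have not treated the critical speed $\kappa=\kappa_*$, nor solutions of (\ref{whole}) with infinite energy. Finally, the populations of finite mass on $\R^d$ considered in \cite{A} are not covered: there $\bar\rho$ is not bounded below, so (H4) cannot hold.
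\end{remark}

\end{document}
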